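# Mapping Outages under Node Failures using Connectivity Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a short description of an outage exists, can the outage be found quickly from a few customer reports? We prove that it can on every undirected network whose nodes and links fail independently, with known probabilities, given one of finitely many disaster scenarios. A customer is serviced when a surviving path of any length joins it to some supply node.

Suppose that $m$ bits about the failures suffice to classify all but an expected $\varepsilon$ fraction of the customers. Our polynomial-time algorithm then has expected error $O(\varepsilon\log(1/\varepsilon))$ from about $m\varepsilon^{-6}\log^2(N|\mathcal O|/\varepsilon)$ randomly sampled customers, where $N$ is the network size and $|\mathcal O|$ the number of scenarios. There is no assumption on the topology or on the values of the probabilities, and reports may be noisy. The linear dependence on $m$ is necessary, and nearest-neighbor rules can need exponentially many probes in $m$. The main tool is a percolation inequality that compares the real outage with an independent simulation.

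## I. Introduction

**Motivation.** After a disaster, a utility hears from a sample of the customers who still have service and must work out the state of the others. Rodríguez et al. [1] introduced these *connectivity queries* and posed the inference as a Minimum Description Length (MDL) problem. They state a hardness result for that problem and give a greedy heuristic with no accuracy guarantee. They leave node failures and noisy probes open.

The premise of MDL is that an outage with a short description should be recoverable from little data. For general probabilistic models this is believed to fail computationally, since the output of a pseudorandom generator has a short description and cannot be predicted. We ask whether network failures can behave in that way.

**Why study node failures?** Substations, pumps and tanks are nodes, and the link probabilities in [1] are themselves derived from node fragilities. Node failures are also harder. A failed link splits off at most one new component, while a failed node can split off any number. As a result, an outage can have a very short description even though no two customers behave alike (Section IV-E).

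**Contributions.** All results concern undirected networks with independent failures given the scenario, and no limit on path length.

1. *An algorithm that competes with every short description.* ScanMap estimates the serviced set. At accuracy $\varepsilon$, its error is within a factor $O(\log(1/\varepsilon))$ of $\varepsilon$ plus the best error achievable with $m$ bits. The number of probes is linear in $m$ (Theorem 1). The benchmark includes the Bayes-optimal estimator for $m$ probes and every strategy that makes $m$ adaptive connectivity or point queries.
2. *A transfer inequality.* Certain counts produced by a depth-first search change by at most a constant factor and an additive term when we condition on limited information (Lemma 2). The inequality does not perturb the failure probabilities, so it also applies at a percolation threshold.

We know of no earlier polynomial-time guarantee of this kind under node failures. The guarantee is for the serviced set. We do not claim to identify the failed components, many of which can have no effect on service [1].

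## II. Preliminaries

### A. Context and Setup

The network is an undirected graph $G(V,E)$ with supply nodes, transshipment nodes and $n$ demand nodes. A demand node is *serviced* if some path from it to a supply node has no failed node or link. Any supply node may serve any demand node. We do not impose the hop limit used in the experiments of [1].

### B. Failure Model

A scenario $o$ is drawn from a finite set $\mathcal O$. Given $o$, each node or link $x$ fails independently with a known probability $F(x\mid o)\in[0,1]$. The algorithm is not told $o$.

We simplify the graph in three steps:

- Subdivide each link by a node that fails in its place.
- Join a new root $r$ to all supply nodes.
- Attach a new leaf, called a *terminal*, to each demand node.

The root and the terminals never fail. The new graph has $N=|V|+|E|+n+1$ nodes, and only nodes fail. We identify the demand nodes with the terminal set $T$.

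For a fixed scenario, let $p_x$ be the survival probability of $x$. Let $\omega$ be the set of surviving nodes and $P$ its law. For a node set $\eta$, let $\mathrm{cl}_v(\eta)$ be the component of $v$ in the subgraph induced by $\eta$, taken to be empty if $v\notin\eta$. Let $\Gamma(U)$ consist of $U$ and its neighbors. Put $S^+=\mathrm{cl}_r(\omega)$. The serviced set is $S=S^+\cap T$.

Information is measured in nats, and constants in $O(\cdot)$ are absolute. We use the Hoeffding, Chernoff and Bernstein bounds, and the entropy inequality [2]

$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|P)+\ln\mathbb E_Pe^{f}.\tag{1}$$

## III. Formulation and Approach

### A. Connectivity Probes

Given the scenario and the failures, each terminal enters the probe set $\mathcal Q_c$ independently. It does so with probability $\gamma$ if it is serviced, and with probability $\gamma_0\le\gamma/2$ otherwise. Both rates are known. The case $\gamma_0=0$ is the probe model of [1]. We call $\gamma n$ the number of probes.

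### B. Description Cost

A *reference map* is a random set $A\subseteq T$, jointly distributed with $(o,\omega)$ in any way. Its cost is the mutual information $I(A;\omega\mid o)$. Define

$$\varepsilon^*(m)=\inf\big\{\mathbb E|A\triangle S|/n:\ I(A;\omega\mid o)\le m\big\}.$$

Each of the following has cost at most $m$, even if it uses $o$ and unlimited computation:

- a map decoded from a prefix code of expected length $m$ bits;
- a map computed from $m$ adaptive yes/no queries about $\omega$;
- a map computed from noiseless connectivity probes at rate $m/n$.

In the last case, the probes are determined by an independent sample of expected size $m$ and one bit for each sampled terminal.

**Formal Problem Statement.**

**Problem 1.** *Given $G$, $F$, the probe rates and $\mathcal Q_c$, compute in polynomial time a set $\hat S$ whose error is comparable to $\varepsilon^*(m)$, with a number of probes comparable to $m$.*

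**Theorem 1.** *In the model of Section II, let $0<\varepsilon\le1/10$, $m\ge1$ and $\Lambda=\ln(N|\mathcal O|/\varepsilon)$. Suppose that*

$$\gamma n\ge m\Lambda^2/\varepsilon^6.$$

*Given $m$ and $\varepsilon$, the randomized algorithm ScanMap runs in time polynomial in the input size and $1/\varepsilon$, and returns $\hat S$ with*

$$\mathbb E|\hat S\triangle S|/n=O\big((\varepsilon^*(m)+\varepsilon)\ln(1/\varepsilon)\big).$$

In particular, $\varepsilon^*(m)=0$ whenever $H(S\mid o)\le m$. So a serviced set of low entropy is always efficiently predictable.

### C. Scanning a Configuration

The procedure $\mathrm{Scan}(\omega,s,D)$ is a depth-first search that stops using a node once too many terminals have been found through it. Fix an order on the nodes. Initially only $r$ is marked as inspected, and the *hub set* is $Z=\{r\}$.

While an uninspected terminal remains, inspect the first one and push it on a stack. This starts a new *tree*. Then repeat the following until the stack is empty, where $x$ is the top node:

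- If $x\notin Z$ and $x$ has an uninspected neighbor, inspect the first such neighbor and push it if it survives.
- Otherwise pop $x$.

The growth of each tree is divided into *rounds*, which end when its $s$-th, $2s$-th, … terminal is pushed. The *support* of a round consists of the nodes that are on top at some moment of the round, including its start and end. Its *anchor* is the support node closest to the first node of the tree. When a node has been the anchor of $D$ completed rounds, it is added to $Z$.

A tree with fewer than $s$ terminals is *small*. In every other tree, we prolong the last completed round to the end of the tree and enlarge its support accordingly. The terminals pushed during a round form a *block* $b$, with $s\le|b|<2s$. Every terminal lies in exactly one block or small tree.

**Lemma 1.** *The scan has the following properties.*

*(a) $Z\subseteq\omega$ and $|Z|\le1+n/(sD)$.*

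*(b) The support of a block is a connected subset of $\omega$ containing the block. Each node lies in at most $D+2$ supports.*

*(c) Every small tree is a component of $\omega\setminus Z$.*

*Proof.* There are at most $n/s$ completed rounds, which gives (a).

The top of the stack moves along edges, so supports are connected. Each support node is pushed in the round, popped in the round, or is its anchor. A node is pushed once and popped once. It is an anchor at most $D$ times, because a hub is popped as soon as it is on top. This gives (b).

A small tree contains no hub. Suppose that one of its nodes $x$ has a neighbor $y\in\omega\setminus Z$ outside it. Then $y$ was inspected before $x$ was popped, so $y$ belongs to an earlier tree. But $y$ was popped only after all its neighbors had been inspected. This puts $x$ in an earlier tree, a contradiction. ∎

### D. Algorithm

Set

$$\ell=8\ln\frac1\varepsilon,\quad D=\Big\lceil\frac{\ell\Lambda}{\varepsilon^2}\Big\rceil,\quad D'=\Big\lceil\frac D\varepsilon\Big\rceil,\quad s=\Big\lfloor\frac{\varepsilon n}{D'm}\Big\rfloor,\quad\kappa=\varepsilon sD.$$

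The hypothesis of Theorem 1 gives $D'\le2\ell\Lambda/\varepsilon^3\le\Lambda^2/\varepsilon^5\le\varepsilon n/m$. Hence $s\ge1$ and $\kappa\ge1$, and

$$s\Lambda\le sD\le sD'\le\varepsilon n/m,\qquad n/s\le4\ell\Lambda m/\varepsilon^4.\tag{2}$$

A *simulation* draws a fresh $\omega'\sim P$ and runs $\mathrm{Scan}(\omega',s,D')$. Write $Z'$ for its hub set. If terminal $v$ lies in a small tree $U$ of the simulation, put $\Gamma_v=\Gamma(U)$. Otherwise put $\Gamma_v=\emptyset$. The set $\Gamma_v$ includes neighbors that failed in the simulation and may have survived in reality.

The algorithm builds a *watch list* $W$ of nodes. The *load* of terminal $v$ and the *share* of node $x$ are

$$w_v=\sum_{x\in\Gamma_v\cap W}p_x,\qquad \mathrm{sh}(x)=\sum_{v\in T}\Pr(x\in\Gamma_v,\ w_v\le\ell).$$

Given $W$ and $R=\lceil\varepsilon^{-2}\rceil$ simulations, we form *features* $g:T\to[0,1]$. Each block of each simulation contributes its indicator. Each $x\in W$ contributes

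$$g_x(v)=\text{the average over the simulations of }\ \frac{\ell\,\mathbf 1[x\in\Gamma_v]}{\ell+w_v}.$$

Weights $\lambda_g\ge0$ define scores $\sigma_v=\sum_g\lambda_g\,g(v)$. Let $\varphi(\sigma)=\sigma^2/2$ for $\sigma\le1$ and $\varphi(\sigma)=\sigma-1/2$ otherwise. Put

$$\hat X_v=\frac{\mathbf 1[v\in\mathcal Q_c]-\gamma_0}{\gamma-\gamma_0},\qquad \mathrm{pen}(\lambda)=\sum_g\lambda_g\Big(\varepsilon\sum_vg(v)+\frac{16\Lambda}{\varepsilon\gamma}\Big),$$

$$\mathrm{obj}(\lambda)=\sum_v\big(\varphi(\sigma_v)-\hat X_v\sigma_v\big)+\mathrm{pen}(\lambda).\tag{3}$$

Let $\theta\in(0,1]$ be the absolute constant of Lemma 6.

> **Algorithm 1: ScanMap**
>
> 1. For each $o\in\mathcal O$:
>    - Start with $W=\emptyset$. Estimate all shares to within $\kappa/2$ by simulation. If some $x\notin W$ has estimate at least $3\kappa/2$, add one such node, re-estimate, and repeat.
>    - Form the features from $R$ fresh simulations.
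>    - Minimize (3) over $0\le\lambda_g\le1/\theta$, to additive accuracy 1.
> 2. Take the scenario and weights with the smallest objective value.
> 3. Return $\hat S=\{v:\sigma_v\ge1/2\}$.

## IV. Analysis

### A. The Transfer Inequality

Fix a scenario and arbitrary positive integers $s,D$. We consider two kinds of *pieces* of a scan:

- its blocks, with $t=2s(D+4)$;
- the terminal sets of its small trees, each supported by its tree, with $t=s$.

**Lemma 2.** *Fix one kind of piece. Let $\Psi\ge0$ be an increasing function of node sets. For each $\omega$, give each piece $b$ of its scan a weight $a_\omega(b)\in[0,|b|]$, such that*

$$\Psi(\eta)\ge\sum_{b:\ \mathrm{supp}(b)\subseteq\eta}a_\omega(b)\qquad\text{for all }\eta\subseteq\omega.\tag{4}$$

*Put $a(\omega)=\sum_ba_\omega(b)$. Let $\mu$ be any law with $K=\mathrm{KL}(\mu\|P)<\infty$. Then:*

*(i) $\mathbb E_Pa=O\big(\mathbb E_\mu\Psi+t(K+1)\big)$.*

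*(ii) If adding one node raises $\Psi$ by at most $t$, then $\mathbb E_\mu a=O\big(\mathbb E_P\Psi+t(K+1)\big)$.*

*Proof.* We cut the sequence of inspections into consecutive *epochs*. Whether an inspection ends an epoch will depend only on the states seen so far and on earlier coin tosses. The *final* epoch, which may be empty, is the one interrupted by the end of the scan. Let $J\le N+1$ be the number of epochs.

After each epoch we discard its last inspected node. A fresh coin then *keeps* the epoch with probability $1/8$, and otherwise discards all its nodes. The scan itself is unaffected. Let $\tilde\omega$ consist of the surviving nodes that were inspected in some epoch and not discarded.

*Step 1: pieces survive the discarding.* We claim that, for every $\omega$ and every such epoch rule,

$$a(\omega)\le64\,\mathbb E\big[\Psi(\tilde\omega)+tJ\mid\omega\big].\tag{5}$$

Call a small tree *broken* if an inspection made during its growth is the last of an epoch. There are at most $J$ such trees. Call a block *broken* in any of these cases:

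1. Its support contains the last node of an epoch.
2. The inspections of its round do not lie in a single epoch.
3. They lie in one epoch $e$, but the support nodes inspected before $e$ do not lie in a single epoch.

Case 1 covers at most $(D+2)J$ blocks by Lemma 1(b). Case 2 covers at most $J$ blocks, because rounds are disjoint in time.

In case 3, the support nodes inspected before $e$ form a path in the stack at the start of the round. This path contains a parent $x$ and child $y$ from different epochs. When the epoch of $y$ ended, $y$ was the oldest node of that epoch on the stack, so its epoch determines $y$. Moreover, $y$ is popped during the round, because $x$ is in the support. So each epoch accounts for at most one block in case 3.

For either kind of piece, the broken pieces therefore contain at most $tJ$ terminals.

The support of an unbroken piece lies in the epochs of its first and last inspected nodes. If both epochs are kept, the support lies in $\tilde\omega$. Given $\omega$, those two nodes are fixed, and each coin is tossed after its epoch is determined. Hence both epochs are kept with probability at least $1/64$, and

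$$a_\omega(b)/64\le a_\omega(b)\Pr(\mathrm{supp}(b)\subseteq\tilde\omega\mid\omega)+|b|\Pr(b\text{ broken}\mid\omega).$$

Summing over $b$ and using (4) proves (5).

For the next two steps, define the *working configuration* at any time as follows. Discarded nodes are failed, other inspected nodes have their true states, and the remaining nodes are drawn from $P$. At the end, the working configuration contains $\tilde\omega$.

*Step 2: proof of (i).* Let $\omega\sim P$. Let $\Phi$ be the mean of $e^{-\Psi/t}$ over the working configuration. Inspections change $\Phi$ as a martingale, and discarding can only raise it. By (1), its initial value satisfies $\ln\Phi_0\ge-\mathbb E_\mu\Psi/t-K$.

Consider an epoch that starts at value $z$, and condition on the past. If failing the next node would give $\Phi\ge2z$, we let its inspection end the epoch, whatever its state. Call this a *rise*. Otherwise the inspection ends the epoch if it leads to $\Phi\le z/2$. Call this a *fall*.

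Stop the martingale just before the inspection of a rise, just after a fall, or at the end of the scan. The stopped value is below $2z$, and it is at most $z/2$ after a fall. Thus $\Pr(\text{fall})\le2/3$, and

$$\Pr(\text{rise})\ge1/3-\Pr(\text{final}).$$

Let $z'$ be the value after the discarding. After a rise, $z'\ge2z$. In all cases $z'\ge z/2$, because the last node is discarded. If the epoch is not kept, then $z'\ge z$. Therefore

$$\mathbb E\log_2\frac{z'}z\ge\Pr(\text{rise})-\frac{1-\Pr(\text{rise})}8\ge\frac14-\frac98\Pr(\text{final}).$$

Sum this over the epochs, exactly one of which is final. Since $\Phi_{\rm end}\le e^{-\Psi(\tilde\omega)/t}$, we get

$$\mathbb E_P\Big[\frac{\Psi(\tilde\omega)}t+\frac{\ln2}4J\Big]\le\frac{\mathbb E_\mu\Psi}t+K+1.$$

Together with (5), this proves (i).

*Step 3: proof of (ii).* Now let $\Phi$ be the mean of $\Psi/t$ over the working configuration. Under $P$, inspections change it as a martingale with steps of size at most 1. Discarding can only lower it.

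End an epoch that starts at $z$ as soon as $|\Phi-z|\ge1$. At that moment $|\Phi-z|\le2$, so the epoch ends upward with probability at most $2/3$. Put $U=z'-z-3\cdot\mathbf 1[\text{final}]$. If the epoch ends downward or is final, then $U\le-1$. If it ends upward, then $U\le2$ when it is kept and $U\le0$ otherwise. With $c=1/10$,

$$\mathbb E_P[e^{cU}\mid\text{past}]\le\tfrac13e^{-c}+\tfrac1{12}e^{2c}+\tfrac7{12}\le e^{-c^2}.$$

Multiplying over the epochs gives

$$\mathbb E_P\exp\big(c(\Phi_{\rm end}-\Phi_0-3)+c^2J\big)\le1.$$

Apply (1) to the pair consisting of $\omega$ and the coins. Since $\Phi_{\rm end}\ge\Psi(\tilde\omega)/t$, we get

$$\mathbb E_\mu\Big[\frac{\Psi(\tilde\omega)}t+\frac J{10}\Big]\le\frac{\mathbb E_P\Psi}t+3+10K.$$

Together with (5), this proves (ii). ∎

### B. The Watch List

We return to the parameters of Section III-D.

**Lemma 3.** *For each scenario, the watch list can be built in polynomial time so that, with probability at least $1-\varepsilon$,*

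$$\sum_{x\in W}p_x\le\frac{2\varepsilon n}{s\Lambda},\qquad \mathrm{sh}(x)\le2\kappa\ \text{ for all }x\notin W.\tag{6}$$

*Proof.* There are at most $N(N+1)$ estimates. By Hoeffding's bound, $O(n^2\Lambda)$ simulations per iteration make all of them accurate with probability at least $1-\varepsilon$. The stopping rule then gives the second bound.

Each added node $x$ has share at least $\kappa$. Adding it raises $\sum_v\mathbb E\min(w_v,\ell+1)$ by at least $p_x\kappa$. Hence $\sum_{x\in W}p_x\le n(\ell+1)/\kappa\le2\varepsilon n/(s\Lambda)$. ∎

### C. The Features Describe the Outage

Throughout this subsection, fix a scenario and a watch list satisfying (6). Let $(A,\omega)$ be a reference map and the real configuration in that scenario. Let $\omega'$ be an independent simulation. Put

$$\mathcal E=\mathbb E|A\triangle S|+\varepsilon n\big(1+I(A;\omega)/m\big).$$

For the analysis only, we also run $\mathrm{Scan}(\omega,s,D)$ on the real configuration and write $Z$ for its hubs. Put $M=(W\cap\omega,\ W\cap S^+)$.

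We can encode $M$ by listing the nodes of $W\cap\omega$, each with a status bit, followed by a stop symbol. The alphabet has $2N+1\le e^\Lambda$ symbols. Encoding $Z$ in the same way gives

$$H(M)\le\Big(1+\sum_{x\in W}p_x\Big)\Lambda,\qquad H(Z)\le\Big(2+\frac n{sD}\Big)\Lambda.$$

By (2) and (6),

$$sD'\big(I(A;\omega)+1\big)\le\mathcal E,\qquad sH(M)\le3\varepsilon n,\qquad sH(Z)\le3\varepsilon n.\tag{7}$$

We apply Lemma 2 to the conditional law of $\omega$ given some side information, and then average. The average of $K$ is the mutual information between $\omega$ and that side information. For blocks, the side information is $A$. For small trees, it is $(A,M)$ or $(A,Z)$. By (7), the average of $t(K+1)$ is $O(\mathcal E)$ in every application.

Call $x\in W\cap\omega$ *wrong for $v$* if exactly one of $x\in S^+$ and $v\in A$ holds. Call $v$ *misled* if $\Gamma_v$ contains a node that is wrong for $v$.

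**Lemma 4.** *(a) Summing over the blocks of the simulation,*

$$\mathbb E\sum_b\min(|b\cap A|,|b\setminus A|)=O(\mathcal E).$$

*(b) The expected number of misled terminals is $O(\mathcal E)$.*

*Proof.* For (a), condition on $A$ and let

$$\Psi(\eta)=\sum_{U\text{ component of }\eta}\min\big(|U\cap A|,\ |(U\cap T)\setminus A|\big).$$

The summand is superadditive in $U$. So $\Psi$ is increasing, and (4) holds with weights $\min(|b\cap A|,|b\setminus A|)$. Every component of the real configuration is either $S^+$ or disjoint from it. Hence $\Psi(\omega)\le|A\triangle S|$, and Lemma 2(i) gives (a).

For (b), condition on $(A,M)$, which fixes the wrong nodes. Let $\Psi(\eta)$ count the terminals $v$ for which $\Gamma(\mathrm{cl}_v(\eta))$ contains a node wrong for $v$. Weight each small tree by its number of misled terminals. Then $\Psi$ is increasing and (4) holds.

A wrong node survives in $\omega$. If it lies in $\Gamma(\mathrm{cl}_v(\omega))$, it therefore lies in the component of $v$, which forces $v\in A\triangle S$. Again $\Psi(\omega)\le|A\triangle S|$, and Lemma 2(i) gives (b). ∎

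We now define ideal scores. For a block $b$ of the simulation, put $\chi_b=\mathbf 1[|b\cap A|>|b|/2]$. Let

$$\zeta_v=\begin{cases}\chi_b&\text{if $v$ lies in block }b,\\[1mm] \dfrac{\ell\,|\Gamma_v\cap W\cap S^+|}{\ell+w_v}&\text{otherwise,}\end{cases}\qquad \xi_v=\mathbb E[\zeta_v\mid A].$$

Also put $k_v=|\Gamma_v\cap W\cap\omega|$ and $\rho_v=k_v/(\ell+w_v)$. Given $\omega'$, the count $k_v$ is a sum of independent indicators with mean $w_v$. It follows that

$$\mathbb E\rho_v^2\le1,\qquad\mathbb E(\rho_v-2)_+\le\varepsilon,\qquad\Pr(w_v>\ell,\ \rho_v<1/4)\le\varepsilon.\tag{8}$$

The first bound uses $\mathbb E[k_v^2\mid\omega']\le w_v^2+w_v$. The second uses $(\rho_v-2)_+\le e^{k_v-2w_v-2\ell}$ and $\mathbb E[e^{k_v}\mid\omega']\le e^{2w_v}$. The third uses $\Pr(k_v<w_v/2\mid\omega')\le e^{-w_v/8}$. In particular, $\mathbb E\zeta_v^2\le\ell^2$.

**Lemma 5.** *Unserviced terminals have low total score: $\mathbb E\sum_{v\in T\setminus S}\xi_v=O(\ell\mathcal E)$.*

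*Proof.* We always have $\zeta_v\le2\ell+\ell(\rho_v-2)_+$.

Consider first the terminals outside $A$. The expected sum of their $\xi_v$ equals that of their $\zeta_v$. Those in blocks contribute $O(\mathcal E)$ by Lemma 4(a). The others have $\zeta_v=0$ unless they are misled, so they contribute $O(\ell\mathcal E)$ by Lemma 4(b) and (8).

For $v\in A\setminus S$, use $\xi_v\le2\ell+\ell\,\mathbb E[(\rho_v-2)_+\mid A]$. These terminals contribute at most $2\ell\,\mathbb E|A\setminus S|+\ell\varepsilon n$. ∎

**Lemma 6.** *There is an absolute constant $\theta\in(0,1]$ such that $\mathbb E|\{v\in S:\xi_v<\theta\}|=O(\mathcal E)$.*

*Proof.* Let $B=\{v\in A:\xi_v<\theta\}$. This set is a function of $A$, so

$$\mathbb E\sum_{v\in B}\zeta_v\le\theta\,\mathbb E|B|.$$

Put $\mathcal E'=\theta\,\mathbb E|B|+\mathcal E$. The constants below do not depend on $\theta$. We first show that $B$ is poorly connected in the simulation, and then transfer this to the real configuration.

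*Step 1: simulated blocks.* Let $B_1$ be the part of $B$ that lies in blocks of the simulation. A terminal of $B_1$ either has $\zeta_v=1$ or lies in a block with $|b\cap A|\le|b\setminus A|$. By Lemma 4(a), $\mathbb E|B_1|=O(\mathcal E')$.

*Step 2: simulated contact with real hubs.* Let $B_2=\{v\in B:\Gamma_v\cap Z\ne\emptyset\}$. Lemma 4(b) bounds its misled members. Every other member falls into one of three cases.

- If $\rho_v\ge1/(2\ell)$, then $\zeta_v=\ell\rho_v\ge1/2$. The expected number of these terminals is at most $2\theta\,\mathbb E|B|$.
- If $\rho_v<1/(2\ell)$ and $w_v>\ell$, the expected number is at most $\varepsilon n$ by (8).
- If $\rho_v<1/(2\ell)$ and $w_v\le\ell$, then $k_v=0$. Since $Z\subseteq\omega$, the set $\Gamma_v$ meets $Z\setminus W$. As $Z$ is independent of the simulation, (6) bounds the expected number by $2\kappa\,\mathbb E|Z|\le4\varepsilon n$.

Thus $\mathbb E|B_2|=O(\mathcal E')$.

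*Step 3: real blocks.* Condition on $A$. Put $t=2s(D+4)$ and define

$$\Psi(\eta)=\min_Y\Big(t|Y|+\big|\{v\in B:\mathrm{cl}_v(\eta\setminus Y)\text{ has at least $s$ terminals}\}\big|\Big),$$

where $Y$ ranges over all node sets. This function is increasing. Adding a node raises it by at most $t$, since that node can be put in $Y$. The blocks whose supports meet $Y$ contain at most $t|Y|$ terminals by Lemma 1(b). So (4) holds with weights $|b\cap B|$.

To bound $\Psi(\omega')$, take $Y=Z'$. By Lemma 1(a) and (c),

$$\Psi(\omega')\le t\Big(1+\frac n{sD'}\Big)+|B_1|=O(\varepsilon n)+|B_1|.$$

By Lemma 2(ii), the expected number of terminals of $B$ in real blocks is $O(\mathcal E')$.

*Step 4: real small trees.* Condition on $(A,Z)$, and treat $Z$ as a fixed set. Define

$$\Psi(\eta)=\min_Y\Big(s|Y|+\big|\{v\in B:\Gamma(\mathrm{cl}_v(\eta\setminus Y))\text{ meets }Z\}\big|\Big).$$

This function is increasing, and adding a node raises it by at most $s$. Give a small tree $U$ weight $|U\cap B|$ if $\Gamma(U)$ meets $Z$, and weight zero otherwise. Small trees are disjoint and have fewer than $s$ terminals, so (4) holds.

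Taking $Y=Z'$ gives $\Psi(\omega')\le O(\varepsilon n)+|B_1|+|B_2|$. By Lemma 2(ii), the expected number of terminals of $B$ in real small trees adjacent to $Z$ is $O(\mathcal E')$.

*Conclusion.* A serviced terminal in a real small tree has a surviving path to $r\in Z$. By Lemma 1(c), its tree is adjacent to $Z$. So Steps 3 and 4 cover all of $B\cap S$. Since $B\setminus S\subseteq A\setminus S$, there is an absolute constant $C\ge1$ with

$$\mathbb E|B|\le C(\theta\,\mathbb E|B|+\mathcal E).$$

Take $\theta=1/(2C)$, so that $\mathbb E|B|\le2C\mathcal E$. The set in the lemma is contained in $B\cup(S\setminus A)$. ∎

### D. Proof of Theorem 1

The running time is polynomial by Lemma 3 and because (3) is a convex piecewise-quadratic function on a box.

Put $X_v=\mathbf 1[v\in S]$ and

$$\mathrm{Loss}(\lambda)=\sum_v\big(\varphi(\sigma_v)-X_v\sigma_v+X_v/2\big).$$

A serviced terminal contributes $(1-\sigma_v)_+^2/2$. An unserviced one contributes $\varphi(\sigma_v)\le\sigma_v$. Each contribution is nonnegative and 1-Lipschitz in $\sigma_v\ge0$. It is at least $1/8$ when thresholding at $1/2$ misclassifies $v$.

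*Good weights exist.* Choose a reference map of cost at most $m$ and error at most $\varepsilon^*(m)+\varepsilon$, independent of the algorithm's simulations. Condition on the true scenario and on a watch list satisfying (6). Define $\lambda^*$ by giving weight $\chi_b/(\theta R)$ to each block and weight $\Pr(x\in S^+\mid A)/\theta$ to each $g_x$.

Given $A$, the quantity $\theta\sigma_v$ is an average of $R$ independent copies of $\mathbb E[\zeta_v\mid A,\omega']$, each with mean $\xi_v$. Since $\mathbb E\zeta_v^2\le\ell^2$,

$$\mathbb E|\sigma_v-\xi_v/\theta|\le\ell\varepsilon/\theta,\qquad\mathbb E\sigma_v\le\ell/\theta.$$

Lemmas 5 and 6 now give $\mathbb E\,\mathrm{Loss}(\lambda^*)=O(\ell\mathcal E)$.

The expected total weight is at most $(n/s+\sum_{x\in W}p_x)/\theta\le2n/(s\theta)$. By (2) and the hypothesis on $\gamma$,

$$\mathbb E\,\mathrm{pen}(\lambda^*)=O\Big(\ell\varepsilon n+\frac{\ell\Lambda^2m}{\varepsilon^5\gamma}\Big)=O(\ell\varepsilon n).$$

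*The probes find comparable weights.* Condition on $\omega$ and on the features of all scenarios. The variables $\hat X_v-X_v$ are independent and centered. They have absolute value at most $2/\gamma$ and variance at most $4/\gamma$. For a feature $g$, write $|g|=\sum_vg(v)$. By Bernstein's bound, with probability at least $1-2e^{-4\Lambda}$,

$$\Big|\sum_v(\hat X_v-X_v)g(v)\Big|\le\sqrt{\frac{32|g|\Lambda}\gamma}+\frac{16\Lambda}{3\gamma}\le\varepsilon|g|+\frac{16\Lambda}{\varepsilon\gamma}.$$

There are at most $(R+1)N|\mathcal O|$ features, so this holds for all of them with probability at least $1-\varepsilon$. On that event, for every scenario and every $\lambda\ge0$,

$$\mathrm{Loss}(\lambda)\le\mathrm{obj}(\lambda)+|S|/2\le\mathrm{Loss}(\lambda)+2\,\mathrm{pen}(\lambda).$$

Consequently,

$$|\hat S\triangle S|\le8\big(\mathrm{Loss}(\lambda^*)+2\,\mathrm{pen}(\lambda^*)+1\big).$$

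The failure of this event, or of (6) for the true scenario, adds at most $2\varepsilon n$ to the expected error. The average of $\mathcal E$ over scenarios is at most $(\varepsilon^*(m)+3\varepsilon)n$. The theorem follows. ∎

### E. Case Study

Two networks show what any guarantee of this kind requires. In both, there is one scenario and one supply node, and only the transshipment nodes can fail.

**The number of probes must grow linearly in $m$.** Attach $m$ transshipment nodes to the supply. Each survives with probability $1/2$ and feeds its own $n/m$ demand nodes. Then $\varepsilon^*(m)=0$. With noiseless probes, a given group has no sampled member with probability at least $1-\gamma n/m$. Every estimator therefore has error at least $(1-\gamma n/m)/2$.

**Nearest-neighbor rules fail.** Let $n=2^d$. Take a transshipment node $h$ and a demand node $v$ for each vector in $\mathbb F_2^d$. Join every $h$ to the supply, and join $h$ to $v$ when $\langle h,v\rangle=1$. Each $h$ survives with probability $1/n$. Then $H(\omega)\le1+\ln n$, so Theorem 1 gives error $O(\varepsilon\ln(1/\varepsilon))$ from $O(\varepsilon^{-6}\ln^3(n/\varepsilon))$ probes.

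**Lemma 7.** *In the second network, fix any $k$ demand nodes whose exact states are available. Suppose that a rule classifies each node after reading at most $j$ of these states, possibly adaptively. Its expected number of errors is at least $(n-(k+1)^j)/(2e)$.*

*Proof.* With probability at least $1/e$, exactly one $h$ survives, and it is then uniform. The state of $v$ is $\langle h,v\rangle$. At most $(k+1)^j$ vectors are sums of at most $j$ of the $k$ chosen ones. For any other $v$, the bit $\langle h,v\rangle$ is uniform given the states read. ∎

For fixed $j$, such a rule needs $\Omega(n^{1/j})$ probes to reach error $1/10$. This is exponential in the description cost.

## V. Related Work

**Network State Inference:** The closest work is [1], whose probe model and description-length viewpoint we use. Adhikari et al. [3] approximate an MDL objective for point probes. Mishra et al. [4] study most likely cascades under pooled tests. Those guarantees concern an objective value, whereas Theorem 1 bounds the error of the map.

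**Detection Sets:** Kleinberg [5], Feige and Mahdian [6], and Anand et al. [7] show that small random samples detect or represent all cuts caused by $k$ failures. These results allow adversarial failures, and [7] allows directed graphs. Their sample sizes grow with $k$. The description cost $m$ can remain small when a constant fraction of the network fails.

**Learning on Graphs:** Labelings with a small edge cut can be predicted from minimum cuts [8] or from a depth-first ordering of a spanning tree [9], [10]. Our blocks use the same ordering idea. Setting aside a few hubs to control degrees follows Fürer and Raghavachari [11] and Duan and Pettie [12]. We need a version that reveals the nodes one at a time. The loss in (3) is a matching loss in the sense of [13].

**Percolation:** Lemma 2(ii) is related to upper-tail bounds for disjoint occurrences [14], [15]. Comparisons in the other direction are commonly obtained by sprinkling [16], which changes the probabilities. Exposing a random graph by depth-first search appears in [17]. Our proof discards random intervals of the search, and uses the fact that most blocks lie in just two of them.

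## VI. Conclusions

On undirected networks with independent node and link failures given the scenario, and no hop limit, a serviced set with a short approximate description can be mapped in polynomial time from few connectivity probes. This holds even when the probes are noisy and the scenario is unknown.

We have not optimized the factor $\varepsilon^{-6}$, and we do not know whether the factor $\ln(1/\varepsilon)$ in the error can be removed. Lemma 4 uses the fact that all nodes of a surviving component have the same service status. Directed links, hop limits and restricted supply assignments break this property, and those cases remain open.
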